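# A Log-Periodic Law for the Gradient Method on Nonsingular Approximations of Singular Quadratic Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

The gradient method with exact line search is applied to the quadratic problems with Hessian $Q+I/\eta$ which approximate a singular problem with Hessian $Q\ge0$. The singular problem is assumed to have a minimum, and $Q$ to have at least two distinct positive eigenvalues. It is shown that, for almost every starting point, the asymptotic number of iterations per digit of accuracy, divided by $\eta$, has no limit as $\eta\to\infty$. It approaches a nonconstant analytic periodic function of $\ln\eta$. The period is $\ln(1/\rho_s)$, where $\rho_s$ is the convergence ratio on the singular problem. In any dimension, the shape of the oscillation is determined by $\rho_s$ and the ratio of the extreme positive eigenvalues. A sharp bound on the amplitude is given. If the positive eigenvalues are close enough together, making the problem more singular repeatedly accelerates the method by any prescribed factor.

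## 1. Introduction

A common way to study a singular minimization problem is to add $I/\eta$ to its Hessian and let $\eta$ grow. Cheng and Powers [1] used this family to compare algorithms. For the gradient method they solved a three-variable example in closed form. Its ratio of convergence increases strictly with $\eta$ and tends to the ratio of the singular problem. They concluded that the method deteriorates as the problem becomes more singular.

The starting point of that example lies in the range of the Hessian. The question considered here is what happens from a general starting point. The singular problem ignores the null-space component of the starting point, whereas each nonsingular approximation must remove it, and this takes on the order of $\eta$ iterations. One would expect the constant of proportionality to converge.

The purpose of this paper is to show that it does not, and to determine what happens instead. Scale the largest eigenvalue of $Q$ to 1, and suppose that the smallest positive eigenvalue is $a<1$. Let $\rho(\eta)$ be the limiting ratio of successive errors in function value, and let $\rho_s$ be the same ratio for the singular problem. For almost every starting point,

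$$
\frac1{\ln(1/\rho(\eta))}=\eta\,[\Psi(\ln\eta-s_0)+o(1)].
$$

Here $s_0$ is a constant, and $\Psi$ is a nonconstant function of period $\ln(1/\rho_s)$ which depends only on $a$ and $\rho_s$.

For a fixed nonsingular problem, the following results are known.

(i) Akaike [2] proved that the normalized gradients approach a two-cycle on the extreme eigenvalues; see also Forsythe [3].

(ii) Nocedal, Sartenaer and Zhu [4] and Pronzato, Wynn and Zhigljavsky [5] determined the restrictions which the interior eigenvalues place on this cycle, and hence on the rate.

(iii) Colbrook, Stepaniants and Townsend [6] recently determined the restart lengths for which the residual directions of restarted conjugate gradients converge in the same way.

These results establish a limit cycle and bound its rate, but they do not say which cycle is selected. We have not found an analysis of that selection along the family $Q+I/\eta$.

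Log-periodicity is a familiar consequence of discrete scale invariance [7]. The local arguments below are versions of Koenigs linearization [8] and the inclination lemma [9]. Two further facts are particular to the gradient method. First, an interior eigencomponent which decays on the singular problem cannot revive after the null component has taken over. Second, the resulting periodic function is almost never constant.

Section 2 formulates the problem and collects properties of the normalized iteration. The periodic law is presented in Section 3. Section 4 proves that the oscillation is present, measures it, and returns to the example of Ref. 1.

## 2. Problem Formulation and the Normalized Iteration

Let $Q=Q^T\ge0$ be a singular $n\times n$ matrix, let $w$ belong to its range $R(Q)$, and put

$$
f_\eta(x)=\tfrac12\langle x,(Q+\varepsilon I)x\rangle+\langle x,w\rangle,\qquad \varepsilon=1/\eta. \tag{2.1}
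$$

As in Ref. 1, the case $\varepsilon=0$ is called the singular quadratic problem (SQP), and the cases $\varepsilon>0$ are the associated nonsingular problems (ANSQP). All are started from the same point $x_0$, whose component in the null space of $Q$ is denoted by $x^N$.

The distinct eigenvalues $0=\lambda_0<\lambda_1<\dots<\lambda_d$ of $Q$ are called *nodes*. It is assumed throughout that $d\ge2$. Dividing (2.1) by $\lambda_d$ leaves the iterates unchanged and replaces $\eta$ by $\lambda_d\eta$. We therefore take $\lambda_d=1$ and write $a=\lambda_1$.

The *state* of a nonzero gradient $g$ is the probability vector $z$ with weights $z_i=\|P_ig\|^2/\|g\|^2$, where $P_i$ is the eigenprojection for $\lambda_i$. Its mean and variance are

$$
\mu(z)=\sum z_i\lambda_i,\qquad V(z)=\sum z_i(\lambda_i-\mu)^2 .
$$

Let $z^k$ be the state at step $k$, with mean $\mu_k$ and variance $V_k$. The exact step size is $1/(\mu_k+\varepsilon)$, so

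$$
g_{k+1}=\frac{(\mu_kI-Q)g_k}{\mu_k+\varepsilon},\qquad z^{k+1}=Tz^k,\qquad (Tz)_i=\frac{z_i(\lambda_i-\mu)^2}{V}. \tag{2.2}
$$

The map $T$ does not depend on $\varepsilon$. The parameter enters the states only through the initial gradient $Qx_0+w+\varepsilon x_0$.

We use the following theorem of Akaike [2]. If $V(z)>0$, then $V(T^kz)$ is nondecreasing, and the even and odd iterates converge to two states which $T$ interchanges. These states have weights $(p,1-p)$ and $(1-p,p)$, with $0<p<1$, on the two extreme nodes of positive weight in $z$. The pair is called the *limit cycle*, and its variance is denoted by $W(z)$. The monotonicity comes from the identity

$$
V(z)^2\,[V(Tz)-V(z)]=\sum_{i<j<l}z_iz_jz_l\,[(\lambda_i-\lambda_j)(\lambda_i-\lambda_l)(\lambda_j-\lambda_l)]^2, \tag{2.3}
$$

both sides of which equal the $3\times3$ moment determinant of $z$.

On a cycle with nodes $\ell,1$ and variance $V$, the two means satisfy

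$$
(\lambda-\mu)(\lambda-\mu')=V-(\lambda-\ell)(1-\lambda)\quad\text{for all }\lambda. \tag{2.4}
$$

Two steps therefore multiply an infinitesimal weight at $\lambda$ by $[1-(\lambda-\ell)(1-\lambda)/V]^2$. The cycle is said to *damp* $\lambda\in(\ell,1)$ if this factor is less than one, that is, if

$$
(\lambda-\ell)(1-\lambda)<2V. \tag{2.5}
$$

The weak form of the next property is in Refs. 4 and 5. The strict inequality is needed here.

**Property 2.1:** Let $\ell$ and 1 be the extreme nodes of positive weight in $z$. If an interior node $\lambda$ has positive weight in every $T^kz$, then the limit cycle damps $\lambda$.

*Proof:* Let $\sigma_k$ be the total interior weight. The extreme weights are bounded away from zero, so (2.3) gives $\sum\sigma_k<\infty$. By (2.4) and smoothness,

$$
(\lambda-\mu_k)(\lambda-\mu_{k+1})=V_k-(\lambda-\ell)(1-\lambda)+O(\sigma_k).
$$

If $(\lambda-\ell)(1-\lambda)\ge2W$, the modulus of this product is at least $W-O(\sigma_k)$. Since $V_kV_{k+1}\le W^2$, two steps multiply the weight at $\lambda$ by at least $1-O(\sigma_k)$. That weight cannot then tend to zero, contrary to Akaike's theorem. ∎

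**Property 2.2:** Consider states on a set of nodes with extremes $\ell$ and 1. Suppose that the limit cycle of $z$ lies on these extremes and damps all the other nodes. Then $T^{2j}$ converges uniformly and geometrically on a complex neighborhood of $z$. Its limit, and hence $W$, is analytic there.

*Proof:* Near a point of the cycle, use as coordinates the weight $p$ at $\ell$ and the vector $y$ of interior weights. On a complex neighborhood,

$$
T^2(p,y)=\big(p+O(|y|),\,D(p,y)\,y\big),
$$

where $D$ is diagonal and $\|D\|\le q<1$. For points in a smaller neighborhood, $|y_j|\le q^j|y_0|$ and $|p_{j+1}-p_j|\le Cq^j|y_0|$. This proves the assertion near the cycle. It extends back to $z$ because $T$ is rational and its denominator $V$ is positive along the orbit. ∎

**Property 2.3:** Let $z$ have positive weight on exactly the nodes $0,a,1$. Then its limit cycle damps $a$, so that

$$
\tfrac12a(1-a)<W(z)\le\tfrac14 .
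$$

If some iterate has mean $a$, then $W(z)=a(1-a)$.

*Proof:* A state with mean $a$ is mapped to $(a,0,1-a)$, which lies on the cycle of variance $a(1-a)$. If no iterate has mean $a$, Property 2.1 applies. Finally, no distribution on $[0,1]$ has variance above $1/4$. ∎

**Definition 2.1:** The starting point $x_0$ is *regular* if

(i) $x^N\ne0$;

(ii) $Qx_0+w$ has positive weight at $a$ and at 1;

(iii) the limit cycle of the SQP damps every node in $(a,1)$.

One step multiplies the error in function value by

$$
1-\Big[\sum z_i(\lambda_i+\varepsilon)\sum z_i(\lambda_i+\varepsilon)^{-1}\Big]^{-1},
$$

where the sums are over nodes of positive weight. Let $x_0$ be regular and $\eta$ large. Write $V_s$ and $W_\eta$ for the limiting variances of the SQP and the ANSQP. Their cycles lie on $\{a,1\}$ and $\{0,1\}$ respectively, so the limiting ratios are

$$
\rho_s=\frac{V_s}{V_s+a},\qquad \rho(\eta)=\frac{W_\eta}{W_\eta+\varepsilon(1+\varepsilon)}. \tag{2.6}
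$$

The number $W_\eta$ is at least the initial variance, which stays away from zero. The asymptotic number of iterations needed to divide the error by $e$ is therefore

$$
N(\eta)=\frac1{\ln(1/\rho(\eta))}=\eta W_\eta+O(1). \tag{2.7}
$$

**Property 2.4:** The regular points form an open set of full measure. The regular points with any prescribed value of $\rho_s$ form a null set.

*Proof:* Openness follows from Property 2.2. Now consider states on the positive nodes. In the logarithms of unnormalized weights, $T$ is the map $\xi_i\mapsto\xi_i+\ln(\lambda_i-\mu)^2$. Its derivative is $I-2bc^T$, with $b_i=(\lambda_i-\mu)^{-1}$ and $c_i=z_i(\lambda_i-\mu)$. Since $c^Tb=1$, the determinant is $-1$.

Thus $T$ is a local diffeomorphism outside a null set, and preimages of null sets are null. The same is true of preimages under $x_0\mapsto z^0$, which is a submersion almost everywhere. Hence, for almost every $x_0$, no positive node ever has weight zero in the SQP, and Property 2.1 gives (iii).

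Near a damping cycle, the limiting value of $p$ is analytic and has nonzero derivative with respect to $p$. Its level sets are null, and so are all their preimages. Each value of $\rho_s$ corresponds to at most two values of $p$. ∎

## 3. The Main Convergence Theorem

For large $\eta$, the states first follow the SQP toward its cycle on $\{a,1\}$. Meanwhile the weight at 0, initially of order $\eta^{-2}$, grows geometrically. It eventually carries the states to a cycle on $\{0,1\}$. Three properties describe this transition.

For $0<p<1$, let $c(p)$ be the state with weights $p$ at $a$ and $1-p$ at 1. Put

$$
\rho_p=\frac{V(c(p))}{V(c(p))+a},\qquad u(z)=\frac{z_0}{1-z_0}.
$$

**Property 3.1:** For each $t\ge0$ there is a unique state $\phi(p,t)$ on the nodes $0,a,1$ which has a backward $T^2$-orbit $\zeta_{-j}$ on these nodes satisfying

$$
\zeta_{-j}\to c(p),\qquad \rho_p^{-2j}\,u(\zeta_{-j})\to t. \tag{3.1}
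$$

The map $\phi$ is analytic on $(0,1)\times[0,\infty)$, and

$$
\phi(p,0)=c(p),\qquad T^2\phi(p,t)=\phi(p,\rho_p^{-2}t). \tag{3.2}
$$

**Property 3.2:** Let $x_0$ be regular, and choose $p\le1/2$ with $\rho_p=\rho_s$. Let $k$ have the parity for which the states of the SQP tend to $c(p)$. There is a constant $K>0$ such that the states of the ANSQP satisfy

$$
z^k(\varepsilon)\to\phi(p,t)\quad\text{whenever}\quad \varepsilon\to0\ \text{ and }\ K\varepsilon^2\rho_s^{-k}\to t\in(0,\infty).
$$

These two properties are proved in Appendix A.

They do not yet determine the rate. The weights at $\lambda_2,\dots,\lambda_{d-1}$ are small during the transition, but condition (2.5) becomes more demanding when $\ell$ changes from $a$ to 0. If it failed on the new cycle, one of these weights could grow again and cause another transition. The next property excludes this.

**Property 3.3:** If the cycle through $c(p)$ damps $\lambda\in(a,1)$, then so does the limit cycle of $\phi(p,t)$, for every $t>0$.

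*Proof:* See Appendix B. The argument propagates an inequality for the Stieltjes transform of the state along the whole transition.

For $p\le1/2$, define the *profile*

$$
\Psi(s)=W\big(\phi(p,e^{-2s})\big). \tag{3.3}
$$

It depends only on $a$ and $\rho_p$.

**Theorem 1:** Consider (2.1), where $Q\ge0$ is singular, $w\in R(Q)$, $d\ge2$ and $\lambda_d=1$. Let $x_0$ be regular, and let $\Psi$ be the profile determined by $a$ and $\rho_s$. Then $\Psi$ is real analytic, has period $\ln(1/\rho_s)$, and satisfies $a(1-a)/2<\Psi\le1/4$. There is a constant $s_0$ such that

$$
N(\eta)=\eta\,[\Psi(\ln\eta-s_0)+o(1)]\qquad(\eta\to\infty). \tag{3.4}
$$

*Proof:* For $t>0$, the state $\phi(p,t)$ is an iterate of a state with three positive weights. Properties 2.2 and 2.3 give the bounds and show that $W(\phi(p,t))$ is jointly analytic in $(p,t)$. Periodicity follows from (3.2), because $W\circ T=W$.

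Put $s_0=\frac12\ln K$ and take any sequence $\eta\to\infty$. Choose $k$ of the required parity so that

$$
t_\eta=K\eta^{-2}\rho_s^{-k}\in[1,\rho_s^{-2}].
$$

Pass to a subsequence with $t_\eta\to t$. Then $z^k(\varepsilon)\to\phi(p,t)$ by Property 3.2.

By Properties 2.3 and 3.3, the limit cycle of $\phi(p,t)$ damps every node of $Q$ in $(0,1)$. Property 2.2 now shows that $W$ is continuous at $\phi(p,t)$ as a function of all $d+1$ weights. Hence

$$
W_\eta=W(z^k(\varepsilon))\to W(\phi(p,t)).
$$

The quantity $W(\phi(p,t_\eta))$ has the same limit. If the required parity is even, this quantity equals $\Psi(\ln\eta-s_0)$ by periodicity. If it is odd, the same holds after adding $\frac12\ln(1/\rho_s)$ to $s_0$.

Every sequence has such a subsequence, so $W_\eta-\Psi(\ln\eta-s_0)\to0$. Equation (2.7) gives (3.4). ∎

**Remark 3.1:** The law also governs the work needed to reach a fixed accuracy. Let $0<\delta<\|x^N\|$, and let $k_\delta$ be the first index at which the iterate is within $\delta$ of the minimizer of $f_\eta$. Then

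$$
k_\delta=2\eta\,[\Psi(\ln\eta-s_0)+o(1)]\,\ln(\|x^N\|/\delta).
$$

To see this, note that step $k$ multiplies the null component by $\mu_k/(\mu_k+\varepsilon)$, and that $\mu_k\ge V_k$ is bounded away from zero. By the preceding proof and Property 2.2, the states stay within any prescribed distance of their limit cycle after $O(\ln\eta)$ steps. These first steps change the null component by $o(1)$.

On the cycle, $1/\mu+1/\mu'=1/W_\eta$. Each later pair of steps therefore lowers the logarithm of the norm of the null component by $\varepsilon/W_\eta$, with arbitrarily small relative error. During these later steps $z_0$ is bounded away from zero, so the gradient and the range component of the error are $O(\varepsilon)$. The formula follows.

**Remark 3.2:** Ref. 1 measures convergence by $\theta(\eta)=\limsup_k\|e_{k+1}\|/\|e_k\|$, where $e_k$ is the error in $x$. On the limit cycle, $\|e_k\|$ is the norm of its null component times $1+O(\varepsilon^2)$. The larger mean is $\frac12(1+\sqrt{1-4W_\eta})$. Hence

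$$
\eta\,[1-\theta(\eta)]=\frac{2}{1+\sqrt{1-4\Psi(\ln\eta-s_0)}}+o(1).
$$

**Remark 3.3:** If $x^N=0$ but (ii) and (iii) of Definition 2.1 hold, the node 0 is never excited. Property 2.2 then gives $\rho(\eta)\to\rho_s$. This is the situation in the example of Ref. 1.

## 4. Comparison of Problems with Different Degrees of Singularity

Theorem 1 leaves open the possibility that $\Psi$ is constant. We first compute the profile when the SQP converges rapidly.

**Property 4.1:** Consider a sequence of profiles for which $a\to\bar a\in(0,1]$ and $\rho_s\to0$. The second condition is automatic if $\bar a=1$. Then

$$
\Psi(s)\to\frac1{4\cosh^2s}\quad\text{for every $s$ with}\quad \frac1{4\cosh^2s}>\frac{\bar a(1-\bar a)}2. \tag{4.1}
$$

*Proof:* See Appendix C.

**Theorem 2:** For each $a\in(0,1)$, the profile is constant for at most finitely many values of $\rho_s$. If $a\ge1/2$, it is never constant. Consequently, for every $Q$ and $w$ as in Theorem 1 and almost every $x_0$, none of

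$$
N(\eta)/\eta,\qquad \eta\,[1-\rho(\eta)],\qquad \eta\,[1-\theta(\eta)]
$$

has a limit as $\eta\to\infty$.

*Proof:* Fix $a$. Choose $s_1>0$ with $\cosh^2s_1<2$, so that (4.1) applies at $0$ and $s_1$. The function

$$
p\mapsto W(\phi(p,1))-W(\phi(p,e^{-2s_1}))
$$

is analytic on $(0,1)$ and has a nonzero limit as $p\to0$. It therefore has finitely many zeros in $(0,1/2]$. This proves the first assertion. The last follows from Property 2.4, Theorem 1 and Remark 3.2.

Now let $a\ge1/2$. We first show that $\Psi$ takes the value $a(1-a)$. The limit cycle of $\phi(p,t)$ has a mean which is at most $1/2$. If this mean equals $a$, its variance is $a(1-a)$. Otherwise $\mu(T^k\phi(p,t))<a$ for some $k$. Since $\mu(T^k\phi(p,0))>a$, an intermediate value of $t$ gives mean $a$, and Property 2.3 applies.

It remains to exclude $\Psi\equiv a(1-a)$. Near the state $(1-a,0,a)$, use as coordinates the mean $\mu$ and the weight $y$ at $a$. The limiting mean $m(\mu,y)$ of the even iterates is analytic, and

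$$
m(\mu,0)=\mu,\qquad m(a,y)=a,\qquad W=m(1-m).
$$

The second equality comes from the proof of Property 2.3. Since $\partial m/\partial\mu\ne0$ nearby, $W=a(1-a)$ holds in a small neighborhood only where $\mu=a$.

If $\Psi\equiv a(1-a)$, then for some $k$ the state $T^k\phi(p,t)$ lies in this neighborhood for all $t$ near 1. Its mean is then $a$ for these $t$, and by analyticity for all $t\ge0$. This is false at $t=0$. ∎

The oscillation can be strong enough to reverse the trend found in Ref. 1.

**Theorem 3:** Under the assumptions of Theorem 1:

(i) $\max\Psi/\min\Psi<1/[2a(1-a)]$. For every $a$, this bound is approached when $d=2$ and $\rho_s\to0$.

(ii) If $d=2$, there is a nonempty open set of starting points for which $\rho(\eta)$ is not monotone on any interval $(\eta_0,\infty)$.

(iii) For every $M>1$ there are $a_M<1$ and $C_M>1$ with the following property. If $a>a_M$ and $x_0$ is regular, then

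$$
N(C_M\eta_j)<N(\eta_j)/M
$$

along a geometric sequence $\eta_j\to\infty$ of ratio $1/\rho_s$.

*Proof:* The inequality in (i) follows from the bounds on $\Psi$. If $d=2$, every $p\in(0,1/2]$ arises from a regular point. As $p\to0$, (4.1) gives $\max\Psi\to1/4$ and $\min\Psi\to a(1-a)/2$.

For $s_1<s_2$, put $\eta_j=e^{s_0+s_1}\rho_s^{-j}$. Theorem 1 gives

$$
\lim_{j\to\infty}\frac{N(e^{s_2-s_1}\eta_j)}{N(\eta_j)}=\frac{e^{s_2}\Psi(s_2)}{e^{s_1}\Psi(s_1)}. \tag{4.2}
$$

The function $e^s/\cosh^2s$ decreases where $s>0$ and $\cosh^2s>4/3$. For (ii), choose $0<s_1<s_2$ with $4/3<\cosh^2s_i<2$. By (4.1), the ratio (4.2) is less than one whenever $\rho_s$ is small, which is an open condition on $x_0$. Since also $\rho(\eta)\to1$ from below, (ii) follows.

For (iii), take $s_1=0$, choose $s_2>0$ with $e^{s_2}/\cosh^2s_2<1/M$, and put $C_M=e^{s_2}$. By (4.1) with $\bar a=1$, the ratio (4.2) is below $1/M$ for all $a$ close enough to 1, uniformly in $p$. Discarding finitely many $\eta_j$ completes the proof. ∎

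**Remark 4.1:** The oscillation is small when the SQP itself converges slowly. Summing (B.5) of Appendix B over all $k$ and using $\mu_k\ge V_k\ge V_s$ gives $a\Psi\ge V_s(\Psi-V_s)$. Since $\Psi\ge V_s$,

$$
\frac{\max\Psi}{\min\Psi}\le\frac{\rho_s}{2\rho_s-1}\qquad\text{if }\rho_s>\tfrac12.
$$

**Example:** Ref. 1 considers

$$
Q=\begin{bmatrix}1&0&1\\0&1&0\\1&0&1\end{bmatrix},\qquad w=0,\qquad x_0=(1,1,1)^T,
$$

and finds that $\theta(\eta)$ increases to $\theta_s\approx0.276$. The eigenvalues are $0,1,2$, so $a=1/2$ after scaling, and $\rho_s=4/85$.

Replace $x_0$ by $(1+\beta,1,1-\beta)^T$ for any $\beta\ne0$. The gradients of the SQP are unchanged, and the new point is regular. Now $\theta(\eta)\to1$ and, in the original scale,

$$
\eta\,[1-\rho(\eta)]=\frac1{2\Psi(\ln\eta-s_0)}+o(1).
$$

The pattern repeats whenever $\eta$ is multiplied by $85/4$. By Theorem 2 and its proof, $\Psi$ is nonconstant and attains $1/4$. Hence

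$$
2=\liminf_{\eta\to\infty}\eta\,[1-\rho(\eta)]<\limsup_{\eta\to\infty}\eta\,[1-\rho(\eta)]<4 .
$$

## 5. Concluding Remarks

For a singular quadratic problem with a minimum and at least two distinct positive eigenvalues, the convergence ratios of the gradient method on the associated nonsingular problems almost never approach the singular ratio. That ratio instead fixes the period of an oscillation in their iteration counts. The interior eigenvalues influence this oscillation only through $\rho_s$ and the phase $s_0$.

It has not been determined whether the finitely many exceptional values allowed by Theorem 2 for $a<1/2$ actually occur. All the results assume exact arithmetic and exact line searches.

## Appendix A. Proofs of Properties 3.1 and 3.2

Near a state $c(p)$, use coordinates $(\tilde p,y,u)$. Here $\tilde p$ and $y$ are the weights at $a$ and at $\lambda_2,\dots,\lambda_{d-1}$, divided by $1-z_0$. The map $T^2$ has the analytic form

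$$
\tilde p_+=\tilde p+O(|y|+|u|),\qquad y_+=Dy,\qquad u_+=\Lambda(\tilde p,y,u)\,u, \tag{A.1}
$$

with $D$ diagonal. By (2.4) at $\lambda=0$, we have $\Lambda(p,0,0)=\rho_p^{-2}>1$.

**Proof of Property 3.1.** Take $y=0$. The derivative of $T^2$ at $c(p)$ is triangular, with eigenvalues $1$ and $\rho_p^{-2}$. Thus $T^2$ has a local inverse $S$, which fixes the line $u=0$ and contracts $u$.

As in Property 2.2, $S^j$ converges uniformly and geometrically on a complex neighborhood. Write its limit as $(p^-,0)$, where $p^-=\tilde p+O(u)$. The limit

$$
t=\lim_{j\to\infty}\rho_{p^-}^{-2j}\,u(S^jz)=u\,(1+O(u))
$$

also exists uniformly, since successive terms differ by factors $1+O(|u(S^jz)|)$. Hence $(p^-,t)$ are local analytic coordinates. In them, $T^2$ fixes $p^-$ and multiplies $t$ by $\rho_{p^-}^{-2}$.

Let $\phi$ be the inverse of this coordinate map, and extend it to all $t\ge0$ by (3.2). The extension is analytic because the variance stays positive. Any backward orbit satisfying (3.1) eventually follows $S$, and so has the coordinates $(p,\rho_p^{2j}t)$. This proves uniqueness, and shows that the local definitions for different $p$ agree. ∎

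**Proof of Property 3.2.** Regularity gives $\|D\|\le q<1$ near $c(p)$. On the face $u=0$, let $\pi(\tilde p,y)$ be the limiting first coordinate under $T^2$, and put

$$
b(\tilde p,y)=\prod_{j\ge0}\rho_\pi^2\,\Lambda\big(T^{2j}(\tilde p,y,0)\big).
$$

By Property 2.2 both functions are analytic. At $y=0$ they reduce to $\pi=\tilde p$ and $b=1$. In the coordinates $(\pi,y,v)$, where $v=bu$, equation (A.1) becomes

$$
\pi_+=\pi+O(v),\qquad |y_+|\le q|y|,\qquad v_+=\rho_\pi^{-2}\,v\,(1+O(v)). \tag{A.2}
$$

Choose a large fixed $k_0$ of the given parity. The initial weight at 0 is

$$
\varepsilon^2\|x^N\|^2\,\|Qx_0+w\|^{-2}\,(1+O(\varepsilon)),
$$

and the means of the SQP are positive. Hence there is $K>0$ such that, with $t_k=K\varepsilon^2\rho_s^{-k}$,

$$
\pi_{k_0}=p+O(\varepsilon),\qquad v_{k_0}=t_{k_0}(1+O(\varepsilon)).
$$

While the orbit stays near $c(p)$, the coordinate $v$ grows geometrically, so the sum of its previous values is $O(v_k)$. Summing the first relation in (A.2) gives $\pi_k=p+O(\varepsilon+v_k)$. Summing logarithms in the third then gives $\ln(v_k/t_k)=O(k\varepsilon+v_k)$.

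If $t_k$ is bounded, then $k=O(\ln\eta)$. By induction, the orbit remains near $c(p)$ as long as $t_k$ is below a small fixed number, and

$$
\pi_k=p+O(\varepsilon+t_k),\qquad v_k=t_k\,[1+O(k\varepsilon+t_k)],\qquad y_k=O(q^{k/2}). \tag{A.3}
$$

Now let $\varepsilon\to0$ and $t_k\to t$. From any subsequence, extract a further one along which $z^{k-2j}(\varepsilon)$ converges, to $\zeta_{-j}$ say, for every $j\ge0$. The variances are bounded away from zero, so $T^2\zeta_{-j-1}=\zeta_{-j}$. For large $j$, (A.3) shows that $\zeta_{-j}$ has $y=0$ and that (3.1) holds. Thus $\zeta_0=\phi(p,t)$. ∎

## Appendix B. Proof of Property 3.3

Consider the orbit $z^{2j}=\phi(p,\rho_p^{-2j}t)$, $z^{2j+1}=Tz^{2j}$, for all integers $j$. Its variance tends to $V_s=V(c(p))$ as $k\to-\infty$, and to $W=W(z^0)$ as $k\to+\infty$. Define

$$
\chi(x)=x(x-a)(x-1),\qquad G_k(x)=\sum_i\frac{z^k_i}{x-\lambda_i},\qquad \nu_k=1+a-\mu_k-\mu_{k+1},
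$$

where the sum is over the nodes $0,a,1$. By (2.4), $\nu_k\to0$ as $k\to-\infty$ and $\nu_k\to a$ as $k\to+\infty$.

**Identities.** Equation (2.2) gives

$$
V_kG_{k+1}(x)=(x-\mu_k)^2G_k(x)-(x-\mu_k). \tag{B.1}
$$

The monic quadratic $\chi G_{k+1}$ is therefore divisible by $x-\mu_k$. Expansion at infinity shows that its zeros have sum $1+a-\mu_{k+1}$. Hence

$$
G_{k+1}(x)=\frac{(x-\mu_k)(x-\nu_k)}{\chi(x)}. \tag{B.2}
$$

The residues are positive at 0 and 1, and nonnegative at $a$. It follows that

$$
0<\nu_k<1,\qquad(\mu_k-a)(\nu_k-a)\le0. \tag{B.3}
$$

Substitution of (B.2) into (B.1) yields

$$
\chi(x)+V_k(x-\nu_k)=(x-\mu_{k-1})(x-\mu_k)(x-\nu_{k-1}).
$$

Evaluating at the three zeros, comparing coefficients of $x$, and shifting the index gives

$$
\begin{aligned}
\chi(\mu_k)&=V_k(\nu_k-\mu_k)=V_{k+1}(\nu_{k+1}-\mu_k),\\
\chi(\mu_k)-\chi(\nu_k)&=V_{k+1}(\nu_k-\mu_k),\\
V_{k+1}&=\mu_k\mu_{k+1}+(\nu_k-a)(1-\nu_k).
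\end{aligned}\tag{B.4}
$$

The first line implies

$$
V_{k+1}\nu_{k+1}=V_k\nu_k+(V_{k+1}-V_k)\mu_k. \tag{B.5}
$$

Thus $\nu_{k+1}$ lies between $\mu_k$ and $\nu_k$, and $V_k(1-\nu_k)$ is nondecreasing. Since $\mu_{k+2}=\mu_k+\nu_k-\nu_{k+1}$, we obtain

$$
\mu_{k+2}\text{ lies between }\mu_k\text{ and }\nu_k,\qquad V_k(1-\nu_k)\ge V_s. \tag{B.6}
$$

**Reduction.** We must show that $2V_s>(\lambda-a)(1-\lambda)$ implies $2W>\lambda(1-\lambda)$. Suppose first that $\lambda>1/2$. If $1-\lambda\le a$, then $\lambda(1-\lambda)\le a(1-a)<2W$ by Property 2.3. Otherwise, replacing $\lambda$ by $1-\lambda$ decreases $(\lambda-a)(1-\lambda)$ and leaves the desired conclusion unchanged.

We may therefore assume $a<\lambda\le1/2$. Suppose, for a contradiction, that

$$
2W\le\lambda(1-\lambda). \tag{B.7}
$$

From now on write $G_k=G_k(\lambda)$, and put

$$
Y_k=1+(\mu_k-\lambda)G_k,\qquad q_k=\frac{(\mu_k-\lambda)(\mu_{k+1}-\lambda)}{V_k}.
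$$

Equation (B.1) gives

$$
V_kG_{k+1}=(\mu_k-\lambda)Y_k,\qquad Y_{k+1}=1+q_kY_k. \tag{B.8}
$$

On a cycle with nodes $\ell,1$, direct calculation gives $Y=V/[(\lambda-\ell)(1-\lambda)]$. In particular, $Y_k>1/2$ for all sufficiently negative $k$.

**Lemma B.1:** Under these assumptions, $Y_k>1/2$ whenever $\mu_k>\lambda$.

*Proof:* Assume the assertion up to index $k$, and let $\mu_{k+1}>\lambda$. If $\mu_k>\lambda$, then (B.8) gives $Y_{k+1}>1$.

If $\mu_k\le\lambda$, it is enough to prove

$$
2V_kG_k>\mu_{k+1}-\lambda. \tag{B.9}
$$

Indeed, $G_k$ is then positive, and completing the square in (B.1) gives

$$
G_{k+1}\ge-\frac1{4V_kG_k}>-\frac1{2(\mu_{k+1}-\lambda)},
$$

which is the assertion at $k+1$. There are two cases.

(i) Suppose $\mu_{k-1}>\lambda$. By (B.3) and (B.6), $\mu_{k+1}\le\mu_{k-1}$. The induction hypothesis and (B.8) give

$$
2V_kG_k\ge2V_{k-1}G_k=2(\mu_{k-1}-\lambda)Y_{k-1}>\mu_{k+1}-\lambda .
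$$

(ii) Suppose $\mu_{k-1}\le\lambda$. Write $\mu=\mu_{k-1}$ and $\nu=\nu_{k-1}$. Then $\nu-a=1-\mu-\mu_k\ge0$, so (B.4) and (B.7) give

$$
\mu\mu_k\le V_k\le\tfrac12\lambda(1-\lambda).
$$

Since $(\lambda-\mu)(\lambda-\mu_k)\ge0$, it follows that $\mu+\mu_k\le\lambda+\frac12(1-\lambda)$. Consequently

$$
\nu-a\ge\tfrac12(1-\lambda)\ge\tfrac14\ge\mu(1-\mu).
$$

Now (B.3) gives $\mu\le a$, and $\chi(\mu)=V_{k-1}(\nu-\mu)>0$ makes this strict. By (B.6), $\nu\ge\mu_{k+1}>\lambda$. Equations (B.4) and (B.6) also give

$$
V_k>\frac{\nu(\nu-a)(1-\nu)}{\nu-\mu},\qquad V_s\le\frac{\mu(a-\mu)(1-\mu)(1-\nu)}{\nu-\mu}.
$$

Finally, by (B.2) and the hypothesis on $V_s$,

$$
G_k=\frac{(\lambda-\mu)(\nu-\lambda)}{\lambda(\lambda-a)(1-\lambda)}>\frac{(\lambda-\mu)(\nu-\lambda)}{2\lambda V_s}.
$$

Combining the last three inequalities,

$$
2V_kG_k>(\nu-\lambda)\cdot\frac\nu\lambda\cdot\frac{\lambda-\mu}{a-\mu}\cdot\frac{\nu-a}{\mu(1-\mu)}\ge\nu-\lambda\ge\mu_{k+1}-\lambda .
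$$

This proves (B.9), and the lemma. ∎

**Conclusion.** By (2.4) and (B.7), the two means of the final cycle lie strictly on opposite sides of $\lambda$. Also $Y_k\to W/[\lambda(1-\lambda)]$. Lemma B.1 therefore forces equality in (B.7). In that case $Y_k\to1/2$, and $q_k\to-1$ geometrically by Properties 2.2 and 2.3.

Take $k$ large with $\mu_k>\lambda$. Then $\mu_k\ge\mu_{k+2}>\lambda>\mu_{k+1}$ and $V_k\le V_{k+1}$, so $q_kq_{k+1}\ge q_{k+1}^2$. Two applications of (B.8) give

$$
Y_{k+2}-\tfrac12\ \ge\ \tfrac12(1+q_{k+1})^2+q_kq_{k+1}\big(Y_k-\tfrac12\big).
$$

The product of the factors $q_kq_{k+1}$ along this parity converges to a positive number. Hence $Y_k-1/2$ stays bounded away from zero along it, a contradiction. ∎

## Appendix C. Proof of Property 4.1

Fix $t=e^{-2s}$ and use the orbit of Appendix B, with $z^0=\phi(p,t)$. By (2.6), $V_s\to0$. All constants below are uniform along the sequence.

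For a state on $0,a,1$, let $h$ be the ratio of the weights at $a$ and at 1. The mean and variance conditional on these two nodes are

$$
\bar\mu=\frac{ah+1}{h+1},\qquad \bar V=(\bar\mu-a)(1-\bar\mu)=\frac{(1-a)^2h}{(1+h)^2}.
$$

Both $\ln\bar\mu$ and $\ln\bar V$ are 1-Lipschitz functions of $\ln h$. Since $\mu=\bar\mu/(1+u)$, equation (2.2) reads

$$
h_+=h\,\frac{(\mu-a)^2}{(1-\mu)^2},\qquad u_+=\frac{u\bar\mu^2}{\bar V(1+u)^2+u^2\bar\mu^2}. \tag{C.1}
$$

We have $|\mu-\bar\mu|\le u$, and both $\bar\mu-a$ and $1-\bar\mu$ are at least $\bar V$. Hence, when $u/\bar V$ is small,

$$
h_+=h^{-1}\,[1+O(u/\bar V)],\qquad u_+=\frac{u\bar\mu^2}{\bar V}\,[1+O(u/\bar V)]. \tag{C.2}
$$

Let $\hat h_k$ and $\hat\mu_k$ be the values on the cycle through $c(p)$. Define $\hat u_k$ by $\hat u_0=t$ and $\hat u_{k+1}=\hat u_k\hat\mu_k^2/V_s$, so that $\hat u_{-j}\le t\,(V_s/a^2)^j$. By (3.1), $h_k/\hat h_k$ and $u_k/\hat u_k$ tend to 1 as $k\to-\infty$.

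Let $k\le-1$, and suppose that $u_j\le2\hat u_j$ and $\bar V_j\ge V_s/2$ for all $j<k$. Summing logarithms in (C.2), first for $h$ and then for $u$, gives

$$
|\ln(h_k/\hat h_k)|+|\ln(u_k/\hat u_k)|=O(\hat u_{k-1}/V_s)=O(V_s).
$$

For small $V_s$ the suppositions then hold at $k$ also. By induction, the estimate holds up to $k=-1$. In particular $u_{-1}=O(V_s)$, and the exact formula (C.1) gives $u_0=t\,(1+O(V_s))$.

Suppose $\bar a<1$. Then $p\to0$, so $h_{-1}=O(1/V_s)$ and $\mu_{-1}-a=O(V_s)$. By (C.1), $h_0=O(V_s)$. Thus $z^0$ tends to $(t,0,1)/(1+t)$, which lies on the cycle of variance

$$
\frac t{(1+t)^2}=\frac1{4\cosh^2s}.
$$

This cycle damps $\bar a$ by the restriction in (4.1). The estimates in the proof of Property 2.2 are uniform for $a$ near $\bar a$, so $W(z^0)\to t/(1+t)^2$.

Suppose $\bar a=1$. Then $V_0\to t/(1+t)^2$. Summing (B.5) over $k\ge0$ and using $1-\mu_k\ge V_k\ge V_0$ gives

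$$
W(1-a)=V_0(1-\nu_0)+\sum_{k\ge0}(V_{k+1}-V_k)(1-\mu_k)\ge V_0(W-V_0).
$$

Hence $W-V_0\to0$, and (4.1) follows. ∎
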